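# MidKV: Attention Sag Is the Only Obstruction to Near-Lossless KV Cache Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging compresses a key-value (KV) cache by synthesizing new entries, whereas eviction keeps some of the original ones. Existing guarantees are worst-case or assume a particular structure, so they do not say how much merging can gain on a given cache. We bound this gain for every cache. Suppose that some $m$ synthetic entries reproduce just the softmax normalizer, to relative error $\epsilon$, on a convex set of queries. Then, whatever the values are, $O(m^2dd_v)$ original entries with positive weights reproduce the attention output on the whole set, where $d$ and $d_v$ are the key and value dimensions. The error is $\epsilon$ times a polynomial in $m$, $d$, the score range and $\log(1/\epsilon)$. The size is independent of context length, precision and temperature, and its order cannot be improved. For individual queries, polynomially many entries give error $O(\sqrt m\,\epsilon)$, which is also optimal. Our algorithm, MidKV, attains the first guarantee on any query sequence with at most $m\log_2(1/\epsilon)$ refreshes from the full cache, however long decoding runs. For bounded scores, a one-pass variant matches the error of the best offline merge with polynomial overhead in size.

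## 1 Introduction

A large language model stores a key and a value for every token it has read, and in long contexts this cache dominates inference memory. Eviction methods shrink it by dropping entries (Zhang et al. 2023; Li et al. 2024). Merging methods replace entries with synthetic ones, obtained by averaging (Wan et al. 2024) or by optimization (Eyuboglu et al. 2025; Zweiger et al. 2026).

KeepKV (Tian et al. 2025) identified a defect of averaging, called *Attention Sag*: a merged entry carries less attention mass than the entries it replaces. Its remedy has two parts. Each entry receives a weight, or *vote*, and the merged key and value are chosen to be exact at the current query. At later queries, its error bound assumes accurate score predictions. This leaves three questions. Sag causes output error, but is it the only obstacle to compression? Once votes are available, how much do synthetic entries add? And if the full cache is stored externally, how often must the compressed cache be rebuilt?

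In this paper we answer these questions by comparing eviction with votes against the best merge *of the same cache*.

First, we show that a small cache without sag forces the existence of a small weighted subset with accurate outputs. We select fewer than $2m$ anchor queries and choose votes that are exact, to first order, at their pairwise midpoints. These finitely many conditions control the entire query set.

Second, we show that the anchors can be learned during decoding. Every inaccurate step doubles a bounded volume, so the number of such steps does not grow with the length of the generation.

Our contributions are as follows.

- We prove that, up to polynomial factors in size and error, the compressibility of a cache is determined by its scalar attention mass. To our knowledge, this is the first comparison of eviction with unrestricted merging that holds for every cache.
- We prove matching lower bounds for the size $m^2dd_v$ and for the per-query error factor $\sqrt m$.
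- We give a polynomial-time periodic algorithm and a one-pass algorithm. Both compete with the best merged cache without finding it.

## 2 Related Work

**KV Cache Eviction.** Let $\rho_0$ be the product of the query and centered key radii, and let $d_v=d$. Liberty, Andoni and Kleiner (2026) obtain subsets of size $O(\sqrt d\,e^{\rho_0+o(\rho_0)}/\epsilon)$ and a nearly matching worst-case lower bound. Cohen (2026) sharpens this and makes it constructive. Chen et al. (2026a,b) give nearly tight worst-case bounds for streaming and for bounded key-query similarity. Other guarantees exploit clustered keys (Zandieh et al. 2024), low-rank kernels (Schröder and Mackey 2026), or spectral decay under a query distribution (Haverbeck et al. 2026). None is expressed in terms of the best merge of the given cache.

**KV Cache Merging.** Votes appear as proportional attention in token merging (Bolya et al. 2023) and as Electoral Votes in KeepKV. Zweiger et al. (2026) fit both attention mass and output on reference queries. Exactness on an open set of queries permits only the merging of identical keys (see Fan 2026), so a multi-step theory must allow some error.

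**Quadrature and Low-Rank Approximation.** Our main theorem is a quantitative relative of flat extension theorems, which assume exactly low-rank moment matrices (Curto and Fialkow 1996; Laurent and Mourrain 2009). We borrow several tools. Volume-increasing exchanges come from rank-revealing factorizations and barycentric spanners (Gu and Eisenstat 1996; Awerbuch and Kleinberg 2004). Carathéodory reduction with one extra constraint on the residual follows Hayakawa, Oberhauser and Lyons (2022). Writing an error as a product of two residuals is familiar from adjoint methods (Pierce and Giles 2000). Our lower bounds use cubature from codes (Kuperberg 2006) and polynomial designs (Nisan and Wigderson 1994).

## 3 Methodology

### 3.1 Preliminary: Attention with Votes

We consider one head and absorb the temperature into the query. A *cache* is a list of entries $(p_i,k_i,v_i)$, $i\in[n]$, with real votes $p_i>0$, keys $k_i\in\mathbb R^d$, and values $v_i\in\mathbb R^{d_v}$ of Euclidean norm at most one. Its mass, attention distribution and output are

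$$
Z(q)=\sum_ip_ie^{\langle q,k_i\rangle},\qquad A_q(i)=\frac{p_ie^{\langle q,k_i\rangle}}{Z(q)},\qquad o(q)=\sum_iA_q(i)v_i .
$$

A *merged cache* is any other cache, with arbitrary keys. A *voted subcache* has entries $(\theta_ip_i,k_i,v_i)$ for some $\theta\ge0$, omitting those with $\theta_i=0$. The empty cache has output zero. The *perturbation* of a compressed cache with mass $Z'$ and output $o'$ is

$$
\Theta(q)=\max\bigl\{|Z'(q)/Z(q)-1|,\ \|o'(q)-o(q)\|\bigr\}.
$$

**Remark 1.** The first term measures sag, and it must be controlled if more tokens may follow. Append to both caches a token with mass $Z(q)$ at $q$ and unit value $\pm v$. If the outputs agree within $\delta<1/2$ for both signs, then $|\frac12-\frac{Z}{Z+Z'}|\le\delta$. Hence $|Z'/Z-1|\le4\delta/(1-2\delta)$.

Throughout, $Q\subset\mathbb R^d$ is nonempty, compact and convex, $0<\epsilon\le1/2$, and

$$
\rho\ge\max_{q,q'\in Q,\ i,j\in[n]}\langle q-q',k_i-k_j\rangle,\qquad L=\lceil3\rho+\log_2(1/\epsilon)\rceil .
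$$

An *$(m,\epsilon)$-witness* is a merged cache with at most $m$ entries and $|Z'/Z-1|\le\epsilon$ on $Q$. Nothing is required of its outputs. In particular, every $m$-entry merge with perturbation at most $\epsilon$ on $Q$ is a witness.

### 3.2 Rethinking the Advantage of Merging

We first show what any simulation of merging by votes must lose.

**Theorem 2.** *In each case below there is a cache that can be merged into $m$ entries with perturbation at most $\epsilon$ on $Q$, and that has the stated property.*

*(a) Fix an integer $s\ge0$ and any $d,d_v\ge1$. Take $Q$ the unit ball, $\rho=1$, $m=2((4s+2)d)^s$, and $\epsilon$ sufficiently small. Every voted subcache with fewer than*

$$
\binom{d+2s+1}{2s+1}(d_v+1)=\Omega_s(m^2dd_v)
$$

*entries has $\max_Q\Theta\ge c_0\epsilon^{1-1/(2s+2)}$, where $c_0>0$ does not depend on $\epsilon$.*

*(b) Let $c\ge1$ be an integer and $P$ a prime with $40c(c+2)\ln P\le P$. Take $d=P^2$, $d_v=1$, $m=P^2+1$, $\rho=8(c+2)\ln P$, $\epsilon=8c/P$, and a suitable polytope $Q$. Every random voted subcache with $\mathbb E\,\Theta(q)\le1/16$ for each $q\in Q$ has expected size at least $P^{c+1}/2\ge e^{\rho/12}/2$.*

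*(c) Take $Q$ the unit ball, $m=1$ and $\rho=4\sqrt{\epsilon d}$. Every voted subcache with $\max_Q\Theta\le1/2$ has at least $e^{\sqrt{\epsilon d}}/4$ entries.*

The proof is in Appendix A.1. By (a), size of order $m^2dd_v$ is needed even if the error may grow by any polynomial in $m,d,d_v,L$. By (b), with $c$ a large constant, every polynomial size bound must allow error $\Omega(\sqrt m\,\epsilon)$. By (c), with $\epsilon=(\ln d)^4/d$, a polynomial-size guarantee for all queries at once must also allow a factor $d$, up to logarithms.

### 3.3 Method: MidKV

#### Anchors and Midpoint Voting

**Anchors.** Products, powers and inequalities of vectors in $\mathbb R^n$ are coordinatewise. Put

$$
\phi_q=\sqrt{A_q},\qquad \tau=4m^{1/4}\epsilon^{1/2},\qquad \lambda=22L\tau .
$$

Each $\phi_q$ is a positive unit vector. Let $\Gamma\subset Q$ be a set of $r\ge1$ *anchors* whose vectors $\phi_a$ are linearly independent. Let $U$ be their span and $\Pi$ the orthogonal projection onto $U$. Write $\Pi\phi_q=\sum_{a\in\Gamma}c_a(q)\phi_a$. We say that $\Gamma$ *covers* $q$ if both of the following hold.

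1. We have $\operatorname{dist}(\phi_x,U)\le2\tau$ at every point $x=(1-t)a+tq$ with $a\in\Gamma$ and $t\in\{j/(2L^2):0\le j\le2L^2\}$.
2. We have $|c_a(q)|\le2$ for every $a\in\Gamma$.

**Midpoint Voting.** Let $F\subset\mathbb R^n$ consist of the vectors $(f(k_i))_i$ with $f$ affine. Define

$$
U^+=\operatorname{span}\{f\phi_a\},\qquad W=\operatorname{span}\{f\phi_a\phi_{a'}\}\qquad(f\in F,\ a,a'\in\Gamma).
$$

Let $\ell_i$ be the $i$-th diagonal entry of the orthogonal projector onto $U^+$, and set

$$
b_i=\lambda\sqrt{\ell_i},\qquad \sigma_i=\max_{a\in\Gamma}\phi_a(i),\qquad \tilde v_i=(1,v_i).
$$

For $I\subset[n]$, let $\Omega(I)$ be the set of $\theta\ge0$ supported on $I$ such that

$$
\sum_{i\in I}(\theta_i-1)w_i\tilde v_i=0\quad\text{for all }w\in W,\qquad \sum_{i\in I}(\theta_i-1)b_i^2=0. \tag{1}
$$

The product $\phi_a\phi_{a'}$ is proportional to $A_{(a+a')/2}$. The first condition therefore preserves the softmax numerator and denominator of the entries in $I$, and their gradients, at every midpoint of two anchors.

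If $r<2m$, then (1) amounts to at most $\binom{r+1}2(d+1)(d_v+1)+1\le M$ linear equations, where

$$
M=2m^2(d+1)(d_v+1).
$$

Since $\ell_i\ge\phi_a(i)^2>0$, the set $\Omega(I)$ is a bounded polytope. It contains $\mathbf 1_I$, and each vertex has at most $M$ nonzero coordinates. MidKV keeps a point of $\Omega(I_0)$ with at most $M$ nonzero coordinates, where

$$
I_0=\{i:2b_i\le\sigma_i\}.
$$

Entries outside $I_0$ are dropped because a large vote could make them dominate some other query.

**Theorem 3.** *Suppose that a cache has an $(m,\epsilon)$-witness on $Q$.*

*(a) Some voted subcache with at most $M$ entries satisfies*

$$
\max_{q\in Q}\Theta(q)\le\epsilon^*:=2^{24}m^{7/2}(d+1)L^2\,\epsilon .
$$

*(b) Some random voted subcache with $O(m^8d^3d_vL^4)$ entries satisfies $\mathbb E\,\Theta(q)\le768\sqrt m\,\epsilon$ for each $q\in Q$.*

**Remark 4.** The proof is in Appendices A.2–A.4. The witness allows us to write $\phi_q=h+g$ with $h\in U$ and $\|g\|\le2\tau$. Squaring leaves a cross term $2hg$ of order $\sqrt\epsilon$. The main step shows that this term lies in $W$ up to a product of two small residuals. As a result, (a) loses only $O(\log(mdL))$ bits of precision.

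The witness enters only through the fact that the kernel $Z'((x+y)/2)$ has rank at most $m$. Theorems 3, 5 and 6 therefore also hold against signed votes, and against Taylor-corrected summaries whose kernel has that rank.

#### Extending to Unknown Queries and Growing Caches

**Periodic Refresh.** Suppose that the full cache is stored externally. We start with the first query as the only anchor and compute the votes. Whenever $\Theta(q)>\epsilon^*$, we answer $q$ from the full cache and run Algorithm 1.

> **Algorithm 1: MidKV refresh at an uncovered query $q$**
>
> 1. If covering condition 1 fails at a point $x$, **add** $x$ to $\Gamma$. Otherwise **swap** $q$ for an anchor $a$ with $|c_a(q)|>2$.
> 2. While some $\phi_a$ is within $\tau/2$ of the span of the other anchor vectors, **delete** $a$.
> 3. Recompute $I_0$ and load a point of $\Omega(I_0)$ with at most $M$ nonzero coordinates.

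**Theorem 5.** *Suppose that a cache has an $(m,\epsilon)$-witness on $Q$. MidKV is given $m,\epsilon,\rho$, but neither $Q$ nor the witness. On every sequence of queries in $Q$, even an infinite and adaptively chosen one, it holds at most $M$ entries and has $\Theta(q)>\epsilon^*$ at no more than $m\log_2(1/\epsilon)$ steps. Each refresh uses three passes over the full cache, $n\cdot\operatorname{poly}(m,d,d_v,L)$ operations and $\operatorname{poly}(m,d,d_v,L)$ working memory.*

For a finite sequence, $Q$ may be the convex hull of the queries actually asked. The competing merge may thus be tailored to them in hindsight. Failures can be detected in batches, as described in Appendix B.

**One-Pass Compression.** For bounded scores, we can dispense with both the external copy and the loss in accuracy.

**Theorem 6.** *Given $Q$ and a block size $s$, a deterministic one-pass algorithm maintains a voted subcache of $O(s\log n)$ entries on a stream of $n\ge2$ entries. The following holds at all times, for all $m$ and all $\epsilon\le1/4$. If the current prefix has an $(m,\epsilon)$-witness and*

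$$
s\ge e^{4\rho}\operatorname{poly}(m,d,d_v,L,\log n)
$$

*for a fixed polynomial, then $\max_Q\Theta\le\epsilon$.*

By Theorem 2(b), the exponential dependence on $\rho$ is necessary at equal error. Theorems 5 and 6 are proved in Appendix A.5.

## 4 Conclusion

If $m$ entries can remove Attention Sag on a convex query set, then $O(m^2dd_v)$ original entries with votes preserve attention there to nearly the same number of bits. Some caches require this many. In the near-lossless regime, the largest advantage that merging can have over eviction with votes is therefore quadratic. The votes can be learned during decoding with a number of refreshes independent of the generation length.

## Appendix A: Theoretical Analysis

Write $N=Zo$ and $\Delta=\|(Z',N')-(Z,N)\|/Z$. The identity $o'-o=(N'-N)/Z-o'(Z'-Z)/Z$ gives

$$
\Theta\le\sqrt2\,\Delta,\qquad\Delta\le3\Theta. \tag{2}
$$

For a voted subcache, $\Delta(q)=\|\sum_i(\theta_i-1)A_q(i)\tilde v_i\|$, where $\|\tilde v_i\|\le\sqrt2$. Appending the same entries to both caches cannot increase $\Delta$.

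### A.1 Lower Bounds for Eviction with Votes

**Proof of Theorem 2(a).** Let $D=2s+1$. For every $J\ge D$ there is a sample space of at most $2(2J)^s$ points carrying $J$ uniform, $D$-wise independent bits (Alon, Babai and Itai 1986). Take $J=Dd$, split the bits into $d$ groups of $D$, and let $\kappa\in\mathbb R^d$ list the group sums. Then $\kappa$ takes at most $m$ values. Its moments through degree $D$ are those of a product binomial law, which has full support on $\{0,\dots,D\}^d$.

Put $K=\binom{d+D}{D}(d_v+1)$ and

$$
y(k,v)=(k^\alpha)_{|\alpha|\le D}\otimes(1,v)\in\mathbb R^K,\qquad y^*=\mathbb E\,y(\kappa,0).
$$

Consider all pairs $(k_i,v_i)$ with $k_i$ in the grid and $v_i$ equal to $\pm\frac12$ times a coordinate vector. Their vectors $y_i=y(k_i,v_i)$ span $\mathbb R^K$, and $y^*$ is a strictly positive combination of them. These two properties together survive small perturbations of the pairs.

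For any $K-1$ distinct indices, $\det(y^*,y_{i_1},\dots,y_{i_{K-1}})$ is a nonzero polynomial in the pairs, because $y^*\ne0$ extends to a basis by vectors of the form $y(k,v)$. Fix a small perturbation making all these determinants nonzero. We then have $y^*=\sum_ip_iy_i$ with $p_i>0$ and $\sum_ip_i=1$. Moreover, $y^*$ is at distance at least some $\gamma>0$ from the span of any $K-1$ of the $y_i$.

For small $\eta>0$, take the cache $(p_i,\eta k_i,v_i)$. Constants below do not depend on $\eta$. For a cache with total vote at most two, keys $O(\eta)$, and moment vector $y$ computed from the unscaled keys, Taylor's theorem gives

$$
(Z,N)(q)=\sum_{|\alpha|\le D}\frac{\eta^{|\alpha|}q^\alpha}{\alpha!}\,y_\alpha+O(\eta^{D+1})\qquad(\|q\|\le1).
$$

The law of $(\eta\kappa,0)$ is therefore a merged cache with perturbation at most $C\eta^{D+1}=:\epsilon$.

Now let a voted subcache have fewer than $K$ entries and $\max_Q\Theta=\delta\le1$. The query $q=0$ shows that its total vote is at most two. Its moment vector is at least $\gamma$ from $y^*$. By (2) and the equivalence of norms on polynomials of degree $D$, we get $\gamma\eta^D=O(\delta+\eta^{D+1})$. Hence $\delta=\Omega(\eta^D)=\Omega(\epsilon^{D/(D+1)})$. ∎

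**Proof of Theorem 2(b).** Index coordinates by $\mathbb F_P^2$. For each of the $P^{c+1}$ polynomials $f$ of degree at most $c$, let $S_f$ be its graph. Each graph has $P$ points, and two graphs share at most $c$. Set

$$
\beta=4(c+2)\ln P,\qquad q_f=\beta(\mathbf 1_{S_f}-\mathbf 1),\qquad Q=\operatorname{conv}\{q_f\}.
$$

The cache consists of $(1,0,0)$ and the entries $(1,\mathbf 1_{S_f}/P,1)$. Its scores lie in $[-\beta,0]$, so $\rho=2\beta$ is valid. The merged cache consists of $(1,0,0)$ and the entries $(1/P,\mathbf 1_{\{j\}},1)$ for $j\in\mathbb F_P^2$.

Let $q=\sum_fw_fq_f$ be a convex combination and put $x=\sum_fw_f\mathbf 1_{S_f}$. Write $\bar x_f$ for the mean of $x$ on $S_f$. The two masses are $1+Y$ and $1+Y'$, where

$$
Y=\sum_fe^{\beta(\bar x_f-1)},\qquad Y'=\frac1P\sum_je^{\beta(x_j-1)} .
$$

The outputs are $Y/(1+Y)$ and $Y'/(1+Y')$, so $\Theta\le|Y-Y'|$. Let $f_0$ have the largest weight and put $\omega=1-w_{f_0}$. All other weights are at most $1/2$. We compare the sums in three parts.

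- On $S_{f_0}$ we have $x_j-1=z_j-\omega$, where $0\le z_j\le\omega$ and the mean of $z$ is at most $\omega c/P$. By convexity, the $f_0$ term of $Y$ and the $S_{f_0}$ part of $Y'$ both lie in $[e^{-\beta\omega},e^{-\beta\omega}+c/P]$.
- For $f\ne f_0$ we have $\bar x_f\le w_f+(1-w_f)c/P\le3/4$. These terms of $Y$ total at most $P^{c+1}e^{-\beta/4}=1/P$.
- For each $j$, let $t_j$ be the sum of $w_fw_{f'}$ over ordered pairs of distinct graphs through $j$. Then $\sum_jt_j\le c$. If $j\notin S_{f_0}$ and $x_j>3/4$, then $t_j\ge x_j^2-x_j/2\ge3/16$, so there are at most $16c/3$ such $j$. The part of $Y'$ outside $S_{f_0}$ is thus at most $16c/(3P)+1/P$.

Together these give $|Y-Y'|\le c/P+16c/(3P)+1/P\le8c/P$.

Let $\bar q$ be the average of all $q_f$, for which $x\equiv1/P$. Then $Z(\bar q)\le1+1/P\le1.01$, while $Z(q_f)\ge2$. If a voted subcache omits the entry of $f$, each of its scores rises by at most $\beta c/P\le0.1$ from $\bar q$ to $q_f$. Its mass therefore rises by a factor of at most $e^{0.1}$. Since $\frac34\cdot2>e^{0.1}\cdot\frac54\cdot1.01$, either $\Theta(q_f)$ or $\Theta(\bar q)$ exceeds $1/4$. By Markov's inequality, each $f$ is omitted with probability at most $1/2$. ∎

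**Proof of Theorem 2(c).** Take all keys in $\{\pm\sqrt\epsilon\}^d$, with votes $2^{-d}$ and values zero. On the unit ball, $1\le Z\le e^{\epsilon/2}$, so the single entry $(1,0,0)$ has perturbation at most $\epsilon$. A voted subcache with $\max_Q\Theta\le1/2$ has total vote at least $1/2$, by the query $q=0$. The query $k_i/\|k_i\|$ shows that each vote is at most $\frac32e^{\epsilon/2}e^{-\sqrt{\epsilon d}}\le2e^{-\sqrt{\epsilon d}}$. ∎

### A.2 Selecting the Anchors

**Lemma 7.** *Suppose that an $(m,\epsilon)$-witness exists. Start with one anchor and apply steps 1–2 of Algorithm 1 to any succession of uncovered queries in $Q$. After each application, $1\le r<2m$. There are at most $m\log_2(1/\epsilon)$ applications. In particular, some set of fewer than $2m$ anchors covers all of $Q$.*

*Proof.* If $\tau\ge1/2$, one anchor covers every query. Assume $\tau<1/2$, so that a lone anchor is never deleted.

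Consider $2m$ anchors with independent vectors. Their Gram matrix is

$$
G_{aa'}=\frac{Z((a+a')/2)}{\sqrt{Z(a)Z(a')}}\in(0,1].
$$

Replacing the numerator by the mass of the witness gives a matrix $G'$ of rank at most $m$. The midpoints lie in $Q$, so $\|G-G'\|_F\le2m\epsilon$. By the Eckart–Young theorem and Cauchy–Schwarz, the $m$ smallest eigenvalues of $G$ sum to at most $2m^{3/2}\epsilon$. Hence

$$
\operatorname{tr}G^{-1}\ge\frac{m^2}{2m^{3/2}\epsilon}=2m\cdot\frac4{\tau^2}.
$$

The entry $(G^{-1})_{aa}$ is the inverse squared distance from $\phi_a$ to the span of the others. Some anchor can therefore be deleted. So $r\le2m$ throughout, and $r<2m$ after step 2.

Let $\Phi=\sqrt{\det G}/\tau^r$ for the current anchors. An addition multiplies the volume $\sqrt{\det G}$ by more than $2\tau$. A swap multiplies it by at least $|c_a(q)|>2$. A deletion multiplies it by at least $2/\tau$. Every move thus at least doubles $\Phi$, and in particular preserves independence. Initially $\Phi\ge1$, and always $\Phi\le\tau^{-2m}\le\epsilon^{-m}$. ∎

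### A.3 Removing the First-Order Error

**Lemma 8.** *Suppose that $\Gamma$ covers $q\in Q$. Put $h=\Pi\phi_q$ and $g=\phi_q-h$, so that $\|g\|\le2\tau$ and $|h|\le2r\sigma$. Then*

$$
|g|\le b\,\max\{1,\phi_q/\sigma\}, \tag{3}
$$

*and $A_q=w+\xi$ for some $w\in W$ and some $\xi$ with*

$$
|\xi|\le2g^2+8r^2b^2. \tag{4}
$$

*Proof.* Fix an anchor $a$. For $t\in[0,1]$ define

$$
X=\ln(\phi_q/\phi_a),\qquad u_t=\phi_ae^{tX},\qquad h_t=\Pi u_t,\qquad g_t=u_t-h_t .
$$

We have $X\in F$. Its coordinates differ by at most $\rho/2$, and they cannot all have the same strict sign. Hence $|X|\le\rho/2$. The vector $u_t$ is a multiple of $\phi_{(1-t)a+tq}$, and $\|u_t\|\le1$ by Hölder's inequality. So $\|g_t\|\le2\tau$ at the grid points. Also $g_0=0$ and $g_1=g$.

With dots denoting derivatives in $t$, the equation $\dot u_t=Xu_t$ gives

$$
R_t:=\dot h_t-Xh_t=Xg_t-\dot g_t . \tag{5}
$$

The first expression shows that $R_t\in U^+$. We use the second to show that it is small.

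*Step 1: the size of $R_t$.* The derivative of $g_t$ of order $L+1$ is $(\mathrm{Id}-\Pi)(X^{L+1}u_t)$, of norm at most $(\rho/2)^{L+1}$. Let $T_t$ be the Taylor polynomial of $g_t$ of degree $L$ at zero. Both $\|g_t-T_t\|$ and $\|\dot g_t-\dot T_t\|$ are at most

$$
\frac{(\rho/2)^{L+1}}{L!}\le\frac\rho2\Bigl(\frac{e\rho}{2L}\Bigr)^L\le\frac\rho2\,2^{-L}\le\epsilon\le\tau .
$$

Put $\mu=\max_{[0,1]}\|T_t\|$. The Markov and Bernstein inequalities (Borwein and Erdélyi 1995), applied to scalar projections, state that

$$
\|\dot T_t\|\le2L^2\mu,\qquad\|\dot T_t\|\le\frac{L\mu}{\sqrt{t(1-t)}} .
$$

Every $t$ is within $1/(4L^2)$ of a grid point. The first inequality therefore gives $\mu\le3\tau+\mu/2$, so $\mu\le6\tau$ and $\|g_t\|\le7\tau$. The second gives $\int_0^1\|\dot g_t\|\,dt\le6\pi L\tau+\tau\le20L\tau$. By (5),

$$
\int_0^1\|R_t\|\,dt\le20L\tau+\tfrac72\rho\tau\le\lambda .
$$

Every $z\in U^+$ satisfies $|z_i|\le\sqrt{\ell_i}\,\|z\|$. Thus, coordinatewise,

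$$
\int_0^1|R_t|\,dt\le b. \tag{6}
$$

*Step 2: traversing the segment in both directions.* By (5), $\frac{d}{dt}(h_tu_{1-t})=R_tu_{1-t}$. The product equals $\phi_a\phi_q$ at $t=0$ and $h\phi_a$ at $t=1$. Hence

$$
-\phi_ag=\int_0^1R_tu_{1-t}\,dt=\int_0^1R_th_{1-t}\,dt+\int_0^1R_tg_{1-t}\,dt . \tag{7}
$$

Since $u_{1-t}\le\max\{\phi_a,\phi_q\}$, (6) and (7) give $|g|\le b\max\{1,\phi_q/\phi_a\}$. Choosing the best anchor for each coordinate proves (3).

*Step 3: the remainder.* The first integral on the right of (7) lies in $W$, because $R_t\in U^+$ and $h_{1-t}\in U$. For the second, solve $\dot g_t=Xg_t-R_t$ from either endpoint:

$$
g_t=-\int_0^te^{(t-s)X}R_s\,ds=e^{-(1-t)X}g+\int_t^1e^{-(s-t)X}R_s\,ds .
$$

Use the first formula where $X_i\le0$ and the second where $X_i>0$. This gives $|g_t|\le|g|+b$. So $\phi_ag$ differs from an element of $W$ by at most $b(|g|+b)$ in each coordinate.

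Finally, $A_q=h^2+2\sum_ac_a(q)\phi_ag+g^2$, where $h^2\in W$ and $\sum_a|c_a(q)|\le2r$. We may therefore take

$$
|\xi|\le g^2+4rb(|g|+b)\le2g^2+8r^2b^2.\qquad∎
$$

### A.4 Error Bound Analysis

Put $B_I=\sum_{i\in I}b_i^2$ and $B=B_{[n]}=\lambda^2\dim U^+$. Then $484\tau^2\le B\le\lambda^2r(d+1)$.

**Lemma 9.** *If $r<2m$, $\Gamma$ covers $q\in Q$, and $\theta\in\Omega(I_0)$, then $\Theta(q)\le162r^2B\le\epsilon^*$.*

*Proof.* On $I_0$, (3) gives

$$
\phi_q\le|h|+|g|\le2r\sigma+\tfrac12\max\{\sigma,\phi_q\},
$$

so $\phi_q\le4r\sigma$. Applying (3) again gives $|g|\le4rb$, and (4) gives $|\xi|\le40r^2b^2$.

Outside $I_0$ we have $|h|\le2r\sigma\le4rb$, so $A_q\le32r^2b^2+2g^2$.

The first condition in (1) cancels $w$. The second gives $\sum_i\theta_ib_i^2=B_{I_0}$. Therefore

$$
\frac{\Delta(q)}{\sqrt2}\le\sum_{i\in I_0}(\theta_i+1)|\xi_i|+\sum_{i\notin I_0}A_q(i)\le80r^2B+8\tau^2\le81r^2B .
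$$

Now apply (2). The final inequality of the lemma follows from $r<2m$, $\lambda^2=484\cdot16\,L^2\sqrt m\,\epsilon$, and $162\cdot8\cdot484\cdot16<2^{24}$. ∎

**Proof of Theorem 3.** By Lemma 7, fix fewer than $2m$ anchors covering $Q$. Part (a) follows from Lemma 9, applied to a vertex of $\Omega(I_0)$.

For (b), write $\mathbf 1$ as a convex combination of vertices of $\Omega([n])$. This defines a random vertex with mean $\mathbf 1$. Let $\theta$ be the average of $S$ independent copies. It lies in $\Omega([n])$ and has at most $SM$ nonzero coordinates.

Fix $q$. By (4), split $\xi=\xi'+\xi''$ with $|\xi'|\le8r^2b^2$ and $|\xi''|\le2g^2$. Every vertex $\vartheta$ satisfies $\|\sum_i\vartheta_i\xi'_i\tilde v_i\|\le8\sqrt2\,r^2B$, by (1). Independence then gives

$$
\mathbb E\Bigl\|\sum_i(\theta_i-1)\xi'_i\tilde v_i\Bigr\|\le\frac{8\sqrt2\,r^2B}{\sqrt S}.
$$

Since $\mathbb E|\theta_i-1|\le2$, the part $\xi''$ contributes at most $4\sqrt2\|g\|^2\le16\sqrt2\,\tau^2$ in expectation. Take $S=\lceil(r^2B/\tau^2)^2\rceil=O(m^6d^2L^4)$. By (2), $\mathbb E\,\Theta(q)\le48\tau^2=768\sqrt m\,\epsilon$. ∎

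### A.5 Periodic and One-Pass Compression

**Proof of Theorem 5.** By Lemma 9, a query with $\Theta(q)>\epsilon^*$ is uncovered. Lemma 7 bounds the number of refreshes at such queries. Appendix B gives the cost of a refresh. ∎

For Theorem 6 we need a bound that adds up over disjoint blocks.

**Lemma 10.** *Suppose that $\Gamma$ covers $Q$ and $r<2m$. For every nonempty $I\subset[n]$ and integer $S\ge1$, some $\theta\in\Omega(I)$ with at most $SM$ nonzero coordinates satisfies*

$$
\max_{q\in Q}\Bigl\|\sum_{i\in I}(\theta_i-1)A_q(i)\tilde v_i\Bigr\|=O\Bigl(r^2e^\rho B_I\sqrt{d(L+\ln S)/S}\Bigr).
$$

*Proof.* Since $\phi_q\le e^{\rho/2}\sigma$, (3) and (4) give $|\xi|\le10r^2e^\rho b^2$. Let $\theta$ average $S$ independent vertices of $\Omega(I)$ with mean $\mathbf 1_I$. For fixed $q$, the error is the deviation from its mean of an average of $S$ independent vectors of norm at most $H=10\sqrt2\,r^2e^\rho B_I$. Its expected norm is at most $H/\sqrt S$, and changing one vertex changes its norm by at most $2H/S$. By the bounded differences inequality (McDiarmid 1989), the norm exceeds $(1+z)H/\sqrt S$ with probability at most $e^{-z^2/2}$.

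In the seminorm $x\mapsto\max_{i,j}\langle x,k_i-k_j\rangle$, the set $Q$ has diameter at most $\rho$. For $\eta=\epsilon/\sqrt S$, it contains an $\eta$-net of size at most $(1+2\rho/\eta)^d$. A union bound with $z=O(\sqrt{d(L+\ln S)})$ proves the claim on the net for some $\theta$.

If $q$ is within $\eta$ of a net point $q'$, then $|A_q-A_{q'}|\le2\eta A_{q'}$. For any anchor $a$,

$$
A_{q'}\le e^\rho\phi_a^2\le e^\rho b^2/\lambda^2\le e^\rho b^2/\epsilon .
$$

By (1), moving from $q'$ to $q$ changes the error by at most $4\sqrt2\,e^\rho B_I/\sqrt S$. ∎

**Proof of Theorem 6.** We use the merge-and-reduce scheme of Bentley and Saxe (1980). Every $s$ new entries form a block of level zero. When two blocks have level $j$, their union $I$ is replaced by one block of level $j+1$. This block is the voted subcache with at most $s$ entries that minimizes

$$
\max_{q\in Q}\frac{\|\sum_{i\in I}(\theta_i-1)p_ie^{\langle q,k_i\rangle}\tilde v_i\|}{\sum_{i\in I}p_ie^{\langle q,k_i\rangle}}, \tag{8}
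$$

where $p_i$ are the current votes. The objective is continuous and coercive on $\theta\ge0$, so a minimizer exists. Levels do not exceed $J=\lceil\log_2n\rceil$, which gives the space bound.

Fix a time. Let $C_j$ be the prefix after performing only the reductions that produce levels at most $j$, and let $Z_j$ be its mass. Thus $C_0$ is the full prefix and $C_J$ is the stored cache. We prove by induction that $C_{j+1}$ has $\Delta\le\epsilon/(4J)$ relative to $C_j$ on $Q$.

The earlier steps give $1-\epsilon/4\le Z_j/Z_0\le e^{\epsilon/4}$. The witness for $C_0$ is therefore an $(m,2\epsilon)$-witness for $C_j$. Apply Lemmas 7 and 10 to $C_j$, whose keys are among the original ones.

The reductions leading to $C_{j+1}$ act on disjoint sets $I$. For each of them, $\sum_{i\in I}A_q(i)$ varies over $Q$ by a factor of at most $e^\rho$. The minimizer of (8) therefore satisfies the bound of Lemma 10 multiplied by $e^\rho$, provided $s\ge SM$. Summing over the sets $I$ and using $\sum_IB_I\le B$ gives

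$$
\Delta=O\Bigl(e^{2\rho}m^{7/2}dL^2\epsilon\sqrt{d(L+\ln S)/S}\Bigr).
$$

This is at most $\epsilon/(4J)$ for some $S=e^{4\rho}\operatorname{poly}(m,d,L,\log n)$, completing the induction. Summing over levels, $C_J$ has $\Delta\le e^{\epsilon/4}\epsilon/4$ relative to $C_0$. By (2), $\Theta\le\epsilon$. ∎

## Appendix B: Implementation Details

We count real arithmetic operations, including exponentials and square roots.

**Cost of a Refresh.** The first pass evaluates $Z$ at the anchors, at the $O(rL^2)$ grid points, and at the midpoints between these points and the anchors. By the formula for $G$ in Lemma 7, this supplies every inner product needed in steps 1–2. The second pass accumulates the Gram matrix of the $r(d+1)$ generators of $U^+$. Afterwards, $\ell_i$, $b_i$ and $\sigma_i$ can be computed from entry $i$ alone.

The third pass inserts each entry of $I_0$ with multiplier one. Whenever $M+1$ entries are held, their constraint vectors in (1) are linearly dependent. We move the multipliers along a dependency until the first one reaches zero, and drop that entry. Initialization needs only the last two passes.

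**Detecting Failures.** One pass over the full cache checks a batch of $J$ recorded queries. As in speculative decoding (Leviathan, Kalman and Matias 2023), we accept the steps before the first failure, refresh there, and resume. Each check, except possibly the last, accepts $J$ steps or finds a failure. So $T$ steps, all with perturbation at most $\epsilon^*$, cost $T/J+O(m\log(1/\epsilon))$ passes.

## Appendix C: Additional Discussion

### C.1 Limitations and Future Work

The results concern one head, with real votes and exact arithmetic. We report no experiments, and the constants are too large to prescribe budgets for current models. Theorem 5 treats a fixed cache, to which later tokens may be appended uncompressed. Theorem 6 bounds the number of stored entries, and we do not claim that (8) can be minimized efficiently.

The size in Theorem 3(a) is optimal up to a constant when $m$ is of order $d^s$ for fixed $s$. Smaller bounds may hold when $m$ is superpolynomial in $d$. For the uniform error at polynomial size, we leave open the best joint dependence on $m$ and $d$.

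### C.2 Comparison with Minimax Guarantees

The closest instance-dependent analysis is that of Haverbeck et al. (2026). They bound the mean squared error of a reweighted subset, under a query distribution, by a spectral tail of a response covariance. They match this bound on constructed families of caches. Like us, they preserve one subspace exactly and sparsify the remainder. Their lower bounds do not exclude that a particular cache with a large spectral tail has a much smaller synthetic representation.

Our argument starts from such a representation and derives the subspace from its existence. It requires accuracy on a convex set, which is stronger than accuracy on average. In return, the comparison holds cache by cache and against every method that produces a weighted softmax cache.
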